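# Moving-Center Bregman Methods with $\mathcal O(T^{-2})$ Rates for Polynomial Objectives or Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider composite convex minimization in which the smooth part $f$ is $L$-smooth relative to a supercoercive Legendre kernel $\omega$. We show that acceleration is possible whenever $f$, or $\omega$, or some function between $f$ and $L\omega$ in the convex order is a polynomial. If its degree is at most an even number $d$, a moving-center method reaches the objective gap $4(d-1)^2L\,D_\omega(x^*,x_0)/(T+1)^2$ after $T$ gradient evaluations. The bound is dimension-free, allows boundary minimizers, and needs neither triangle scaling nor a condition on the trajectory. Each iteration solves a convex subproblem with $d/2$ shifted copies of the kernel. For $T\ge d^2\log d$, the bound is optimal over this class, up to an absolute constant, among deterministic first-order methods that query feasible points. A safeguarded variant needs no degree as input. It accelerates under a peak-to-mean bound on curvature and retains the rate $\mathcal O(\log^2T/T)$ under relative smoothness alone. With ordinary Bregman steps, we obtain $\mathcal O(T^{-1-2/d})$ when the polynomial is convex on the whole space.

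## 1 Introduction

This paper concerns the convex problem

$$\min_{x\in\operatorname{dom}\omega}F(x):=f(x)+h(x),\tag{1}$$

where $\omega$ is a Legendre kernel, $h$ may be extended-valued, and $L\omega-f$ is convex. Under this relative smoothness condition, the Bregman proximal gradient method has the rate $LD_\omega(x^*,x_0)/T$ [3, 14]. In general the rate cannot be improved [1, 10].

Most work on acceleration therefore restricts the kernel or the trajectory. An example of Chen [5, Example 1] suggests another route. There, a dual-inertial proximal point method is accelerated for *every* supercoercive Legendre kernel, because the objective is quadratic and has an interior minimizer. We ask how far regularity of the objective can replace regularity of the kernel. We find that it does so for every convex polynomial. In fact, it suffices that some polynomial lies between $f$ and $L\omega$, and the algorithm does not have to know this polynomial.

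Write $[x,z]_t:=(1-t)x+tz$. Accelerated methods maintain a main iterate $x$ and an auxiliary iterate $z$. They must control the curvature of $f$ near $x$, while the kernel supplies curvature only near $z$. We replace $\omega(z)$ by

$$\Psi(x,z):=\int\frac{\omega([x,z]_t)-(1-t)\omega(x)}{t}\,\rho(dt),\tag{2}$$

where $\rho$ is a probability measure on $(0,1]$. This function collects the curvature of $\omega$ along the segment from $x$ to $z$. Its center $x$ changes at every iteration, which creates a drift in the energy. However, $x$ always moves toward $z$, and convexity alone then gives the drift the favorable sign. We call the result the *moving-center* (MC) method.

### 1.1 Background and Related Work

Dragomir et al. [10] prove an $\Omega(1/T)$ lower bound for methods built from $\nabla f$, $\nabla\omega$ and $\nabla\omega^*$, using an adversarial kernel. Aguirre and Ostrovskii [1] show that the obstruction persists, up to a logarithm, for the entropy kernel. Their bound counts only queries to $f$ and permits arbitrary computations with the kernel. Our optimality result uses the same model.

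Hanzely et al. [13] obtain $\mathcal O(T^{-\gamma})$ from a triangle-scaling exponent $\gamma$, and Gutman and Peña [11] use related conditions on the pair $(f,\omega)$. For a $C^2$ kernel, exponent two with a uniform gain $G$ forces $\nabla^2\omega(x)\preceq G\nabla^2\omega(z)$ for all $x,z$. On $\mathbb R^n$, this excludes every polynomial of degree greater than two, including the polynomial kernels of [8, 14].

Recent adaptive methods replace triangle scaling by computable tests. Chen [5] obtains $\mathcal O(T^{-2})$ in oracle calls under conditions on the trajectory, on the cost of fallback steps, or on the local structure of the problem. The accelerated bounds of Scieur [17] and of Yamashita et al. [19] depend on a distortion factor or on the parameters accepted during the run. For homogeneous convex quartics plus a linear term, Dragomir and Nesterov [9] give an accelerated rate that depends on a quartic condition number. To our knowledge, no $\mathcal O(T^{-2})$ bound depending only on $L$, $D_\omega(x^*,x_0)$ and the degree was available for general polynomial objectives or general polynomial kernels.

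Our analysis uses estimate functions and similar triangles in the manner of Nesterov [16], Auslender and Teboulle [2], and Tseng [18]. Doikov and Nesterov [7] contract the objective toward the main iterate, whereas (2) contracts the kernel. The attention to a signed drift and the use of an energy margin as an acceptance test follow [5].

### 1.2 Contributions and Organization

Call $\psi$ a *separator* if $\psi-f$ and $L\omega-\psi$ are convex on the feasible set. Both $f$ and $L\omega$ are separators. Table 1 lists our bounds under the standing assumptions of Section 2.

**Table 1.** Bounds on the objective gap, in units of $LD_\omega(x^*,x_0)$

| Method | Key conditions | Guarantee | Ref. |
|---|---|---|---|
| MC | Polynomial separator of degree $\le d$, $d$ even | $4(d-1)^2/(T+1)^2$ | Thm. 4.4 |
| S-MC | None | $\mathcal O(\log^2(2T)/T)$ | Thm. 5.2(1) |
| S-MC | Separator with peak-to-mean ratio $\le\kappa$ | $\mathcal O(\kappa\log^2(2\kappa)/T^2)$ | Thm. 5.2(2) |
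| MC, ordinary steps | Polynomial separator of degree $\le d$, convex on $\mathbb R^n$ | $\mathcal O_d(T^{-1-2/d})$ | Thm. 6.2 |
| Any deterministic method with feasible queries | Worst case over polynomial kernels of degree $\le d$, $T\ge d^2\log d$ | $\Omega(d^2/T^2)$ | Thm. 7.2 |

*Notation:* $T$ counts gradient evaluations, and S-MC is the safeguarded method.

Our contributions are the following.

1. We show that triangle scaling is needed only on average along a segment. A polynomial separator of degree at most an even number $d$ satisfies the averaged condition with constant $(d-1)^2L$. This gives the main rate, and an accelerated linear rate under relative strong convexity.
2. We give a safeguard whose only problem parameter is $L$. Its accelerated rate also covers nonpolynomial objectives, such as $\ell_p$ regression with real $p\ge2$.
3. We show that the $\Omega(1/T)$ bound of [10] fails, in its own oracle model, for objectives that are convex polynomials on $\mathbb R^n$ of bounded degree.
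4. We prove that $d^2/T^2$ is the right order for the class with polynomial separators, when $T\ge d^2\log d$.

Section 2 fixes the assumptions, and Section 3 defines MC. Section 4 proves the energy balance and the main theorem. Sections 5, 6 and 7 treat the safeguard, ordinary Bregman steps, and the lower bound. Section 8 concludes.

## 2 Preliminaries

### 2.1 Bregman Geometry and Well-Posedness

**Assumption 1.** The kernel $\omega:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is a supercoercive, proper, closed Legendre function.

Let $C:=\operatorname{int}(\operatorname{dom}\omega)$. For any function $g$ that is differentiable at $y$, put

$$D_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle .$$

We use the following standard fact; see [4] and [5, Lemma 2.3].

**Lemma 2.1.** Let $\varphi$ be proper, closed and convex, with $\operatorname{dom}\varphi\cap C\ne\varnothing$. For $w\in C$ and $\alpha>0$, the function $\varphi+\alpha D_\omega(\cdot,w)$ has a unique minimizer, which lies in $C$.

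### 2.2 Objective Assumptions and Separators

**Assumption 2.** The functions $h$ and $F=f+h$ are proper, closed and convex, and $X:=C\cap\operatorname{dom}h$ is nonempty. The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is differentiable on an open set containing $X$. For some $L>0$ and $\mu\ge0$, both $f-\mu\omega$ and $L\omega-f$ are convex on $X$. Problem (1) has a minimizer $x^*\in\operatorname{dom}F\cap\operatorname{dom}\omega$.

Both assumptions hold throughout. We fix $x_0\in X$ and write $D_0:=D_\omega(x^*,x_0)$. Subtracting an affine function from $\omega$ changes neither the assumptions nor any divergence. We may therefore normalize

$$\omega=D_\omega(\cdot,x_0)\ge0 .$$

A *separator* is a function $\psi$, differentiable near $X$, such that $\psi-f$ and $L\omega-\psi$ are convex on $X$. It is then convex on $X$, but it need not be convex elsewhere.

For a triple $x,z,z'\in X$, define the *scaling profile* of a function $g$ by

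$$B_g(t):=D_g\bigl([x,z']_t,[x,z]_t\bigr),\qquad 0\le t\le1 .$$

Every separator satisfies

$$0\le B_f\le B_\psi\le LB_\omega .\tag{3}$$

If $\psi$ is $C^2$, Taylor's formula with $\Delta:=z'-z$ gives

$$B_\psi(t)=t^2q(t),\qquad q(t):=\int_0^1(1-s)\,\nabla^2\psi\bigl([x,[z,z']_s]_t\bigr)[\Delta,\Delta]\,ds .\tag{4}$$

By (3) and continuity, $q\ge0$ on $[0,1]$.

## 3 Moving-Center Bregman Methods

### 3.1 The Moving-Center Kernel

Fix a Borel probability measure $\rho$ on $(0,1]$ with $\rho(\{1\})>0$, and define $\Psi$ on $C\times C$ by (2).

**Lemma 3.1.** Let $x,z,z'\in C$.

1. We have $\omega(x)+\langle\nabla\omega(x),z-x\rangle\le\Psi(x,z)\le\omega(z)$.
2. The function $\Psi(x,\cdot)$ is convex and differentiable on $C$, with gradient $\int\nabla\omega([x,z]_t)\,\rho(dt)$ at $z$. Its Bregman divergence is
$$\mathcal D_x(z',z):=\int t^{-1}D_\omega\bigl([x,z']_t,[x,z]_t\bigr)\,\rho(dt).\tag{5}$$
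3. For $0\le\theta\le1$, we have $\Psi([x,z]_\theta,z)\ge\Psi(x,z)$.

*Proof.* The function $g(s):=\omega([x,z]_s)$ is convex and continuously differentiable on $[0,1]$. The integrand in (2) equals $g(0)+(g(t)-g(0))/t$. It lies between $g(0)+g'(0)$ and $g(1)$, which proves part 1.

When $z$ ranges over a compact subset of $C$, the points $[x,z]_t$ stay in a compact subset of $C$, on which $\nabla\omega$ is bounded. We may therefore differentiate under the integral, and part 2 follows.

For part 3, the integrand of $\Psi([x,z]_s,z)$ is

$$t^{-1}\bigl[g(s+t(1-s))-(1-t)g(s)\bigr].$$

Its derivative in $s$ is $\frac{1-t}{t}\bigl[g'(s+t(1-s))-g'(s)\bigr]$, which is nonnegative because $g'$ is nondecreasing. ∎

We use (5) as the definition of $\mathcal D_x(z',z)$ for all $z'\in\operatorname{dom}\omega$.

### 3.2 The MC Algorithm and Its Special Cases

Given weights $0=A_0<A_1<\cdots$, put

$$a_{k+1}:=A_{k+1}-A_k,\qquad\theta_k:=\frac{a_{k+1}}{A_{k+1}},\qquad\beta_k:=1+\mu A_k,\qquad\tau_k(t):=\theta_k+t(1-\theta_k).$$

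> **Algorithm 1** Moving-center Bregman algorithm (MC)
>
> **Input:** $z_0=x_0\in X$, $G_0=0$, the measure $\rho$, and the weights $A_k$.
>
> For $k=0,1,\dots$:
>
> 1. $y_k=[x_k,z_k]_{\theta_k}$.
> 2. $G_{k+1}=G_k+a_{k+1}\bigl(\nabla f(y_k)-\mu\nabla\omega(y_k)\bigr)$.
> 3. $\displaystyle z_{k+1}=\operatorname*{arg\,min}_z\Bigl\{\langle G_{k+1},z\rangle+A_{k+1}h(z)+\beta_{k+1}\int\frac{\omega([x_k,z]_{\tau_k(t)})}{\tau_k(t)}\,\rho(dt)\Bigr\}$.
> 4. $x_{k+1}=[x_k,z_{k+1}]_{\theta_k}$.

Step 3 does not involve $f$. For $\rho=\delta_1$ it is an ordinary Bregman step, and MC is the accelerated dual-averaging method of [18]. If $\omega$ and $h$ are separable, step 3 splits into $n$ scalar convex problems. If $\omega$ is radial up to an affine term and $h=0$, it reduces to a problem in two variables.

The shifted nodes $\tau_k(t)$ make $z_{k+1}$ optimal for the kernel centered at $x_{k+1}$, although $x_{k+1}$ is computed afterward.

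**Proposition 3.2 (Well-posedness and optimality).** Algorithm 1 is well-defined, and $x_k,y_k,z_k\in X$. For every $k\ge0$ and $z\in X$,

$$\langle G_k+\beta_k\nabla_z\Psi(x_k,z_k),\,z-z_k\rangle+A_k\bigl(h(z)-h(z_k)\bigr)\ge0.\tag{6}$$

*Proof.* For $k=0$, the left side vanishes because $\nabla\omega(x_0)=0$. Suppose that $x_k,z_k\in X$.

The atom at $t=1$ contributes a positive multiple of $\omega=D_\omega(\cdot,x_0)$ to step 3. The rest of the integral is convex, and it is closed by Fatou's lemma. It is finite on $C$ because $\tau_k\ge\theta_k>0$. Lemma 2.1 gives a unique minimizer $z_{k+1}\in X$, and hence $x_{k+1}\in X$.

The gradient of the integral at $z_{k+1}$ is $\int\nabla\omega([x_k,z_{k+1}]_{\tau_k(t)})\,\rho(dt)$. Since

$$[x_k,z_{k+1}]_{\tau_k(t)}=[x_{k+1},z_{k+1}]_t ,$$

this gradient equals $\nabla_z\Psi(x_{k+1},z_{k+1})$. The optimality condition of step 3 is thus (6) at index $k+1$. ∎

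## 4 Center Drift and Convergence Rates

### 4.1 Energy Balance

Define the energy, the center drift, and the margin by

$$\begin{aligned}
E_k&:=A_k\bigl(F(x_k)-F(x^*)\bigr)+\beta_k\mathcal D_{x_k}(x^*,z_k),\\
\Gamma_k&:=\beta_k\bigl[\Psi(x_{k+1},z_{k+1})-\Psi(x_k,z_{k+1})\bigr],\\
\mathcal M_k&:=\beta_k\mathcal D_{x_k}(z_{k+1},z_k)-A_{k+1}D_f(x_{k+1},y_k).
\end{aligned}$$

Lemma 3.1(3) gives $\Gamma_k\ge0$ for every kernel.

**Theorem 4.1 (Energy balance).** For any choice of weights and every $N\ge0$,

$$E_N\le D_0-\sum_{k=0}^{N-1}(\Gamma_k+\mathcal M_k).\tag{7}$$

*Proof.* Let $\ell_k$ be the linearization of $f-\mu\omega$ at $y_k$. Then $\ell_k\le f-\mu\omega$ on $X$. For $z\in X$, define

$$\Phi_k(z):=\sum_{j<k}a_{j+1}\ell_j(z)+A_kh(z)+\beta_k\Psi(x_k,z).$$

The first sum is affine with gradient $G_k$. Hence (6) and Lemma 3.1 give

$$\Phi_k(z_k)+\beta_k\mathcal D_{x_k}(z,z_k)\le\Phi_k(z)\le A_kF(z)+\omega(z),\qquad z\in X.\tag{8}$$

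Set $S_k:=\Phi_k(z_k)-A_kF(x_k)$, so that $S_0=0$. Write $a=a_{k+1}$, $x^+=x_{k+1}$ and $z^+=z_{k+1}$. By the definitions of $\Phi_k$ and $\Gamma_k$,

$$\Phi_{k+1}(z^+)=\Phi_k(z^+)+\Gamma_k+a\bigl[\ell_k(z^+)+h(z^+)+\mu\Psi(x^+,z^+)\bigr].$$

The first inequality in (8), together with $F\ge\ell_k+h+\mu\omega$ on $X$, gives

$$\Phi_k(z^+)\ge S_k+\beta_k\mathcal D_{x_k}(z^+,z_k)+A_k\bigl[\ell_k(x_k)+h(x_k)+\mu\omega(x_k)\bigr].$$

We now combine the two bracketed terms, using $A_kx_k+az^+=A_{k+1}x^+$. The function $\ell_k+h$ is convex. The linearization of $\omega$ at $x^+$ is at most $\omega(x_k)$ at $x_k$, and by Lemma 3.1(1) it is at most $\Psi(x^+,z^+)$ at $z^+$. The two terms therefore add up to at least

$$A_{k+1}(\ell_k+h+\mu\omega)(x^+)=A_{k+1}\bigl[F(x^+)-D_f(x^+,y_k)+\mu D_\omega(x^+,y_k)\bigr].$$

It follows that $S_{k+1}\ge S_k+\Gamma_k+\mathcal M_k$. Summing this inequality and applying (8) at index $N$ yields, for $z\in X$,

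$$A_N\bigl(F(x_N)-F(z)\bigr)+\beta_N\mathcal D_{x_N}(z,z_N)\le\omega(z)-\sum_{k<N}(\Gamma_k+\mathcal M_k).$$

Take $z=[x^*,z_N]_s$, which lies in $X$ for $s\in(0,1]$, and let $s\downarrow0$. A closed convex function is continuous on any segment in its domain. Thus $F(z)\to F(x^*)$ and $\omega(z)\to D_0$. The term $\mathcal D_{x_N}(z,z_N)$ tends to $\mathcal D_{x_N}(x^*,z_N)$ by monotone convergence. This proves (7). ∎

We say that *averaged triangle scaling* holds with $(\rho,\Lambda)$ if

$$B_f(\theta)\le\Lambda\theta^2\int t^{-1}B_\omega(t)\,\rho(dt)\qquad\text{for all }x,z,z'\in X,\ \theta\in(0,1].\tag{9}$$

For $\rho=\delta_1$, this is quadratic triangle scaling for the pair $(f,\omega)$.

**Corollary 4.2.** Assume (9), and choose the weights by

$$\Lambda a_{k+1}^2=\beta_kA_{k+1}.\tag{10}$$

Then, for every $T\ge1$,

$$F(x_T)-F(x^*)\le\Lambda D_0\min\Bigl\{\frac4{(T+1)^2},\ \bigl(1+\sqrt{\mu/\Lambda}\bigr)^{1-T}\Bigr\}.$$

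*Proof.* Equation (10) says that $A_{k+1}\Lambda\theta_k^2=\beta_k$. Applying (9) to the triple $(x_k,z_k,z_{k+1})$ gives $\mathcal M_k\ge0$. By (7), the gap is at most $D_0/A_T$.

Moreover, $A_1=1/\Lambda$, and (10) implies

$$\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{a_{k+1}}{2\sqrt{A_{k+1}}}\ge\frac1{2\sqrt\Lambda},\qquad a_{k+1}\ge\sqrt{\mu/\Lambda}\,A_k .$$

Hence $\Lambda A_T\ge(T+1)^2/4$ and $\Lambda A_T\ge(1+\sqrt{\mu/\Lambda})^{T-1}$. ∎

### 4.2 Rates under a Polynomial Separator

Let $d\ge2$ be even, put $m:=d-1$, and define

$$t_j:=\sin^2\frac{(2j-1)\pi}{2m}\quad(1\le j\le m),\qquad\rho_d:=\frac1{m^2}\sum_{j=1}^m\frac{\delta_{t_j}}{t_j}.$$

The classical identity $\sum_{j=0}^{m-1}\csc^2(s+j\pi/m)=m^2\csc^2(ms)$, taken at $s=\pi/(2m)$, shows that $\rho_d$ is a probability measure. Since $t_j=t_{m+1-j}$, it has $d/2$ atoms, one of which is $t_{d/2}=1$.

The next lemma is a form of Fejér's bound for nonnegative trigonometric polynomials.

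**Lemma 4.3.** If a polynomial $q$ of degree at most $d-2$ is nonnegative on $[0,1]$, then $\max_{[0,1]}q\le\sum_{j=1}^mq(t_j)$.

*Proof.* The function $Q(s):=q(\sin^2(s/2))$ is a nonnegative trigonometric polynomial of degree at most $m-1$. Consequently, $\sum_{j=1}^mQ(s+2\pi j/m)$ does not depend on $s$. This sum is at least $Q(s)$ for every $s$. At $s=-\pi/m$ it equals $\sum_jq(t_j)$. ∎

**Theorem 4.4 (Acceleration under a polynomial separator).** Let Assumptions 1 and 2 hold. Suppose that some separator is a polynomial of degree at most $d$, where $d\ge2$ is even. Run Algorithm 1 with $\rho=\rho_d$ and the weights (10) for $\Lambda=(d-1)^2L$. Then, for every $T\ge1$,

$$F(x_T)-F(x^*)\le(d-1)^2LD_0\,\min\Bigl\{\frac4{(T+1)^2},\ \Bigl(1+\frac{\sqrt{\mu/L}}{d-1}\Bigr)^{1-T}\Bigr\}.$$

In particular, the bound holds if $f$ is such a polynomial, or if $\omega$ is such a polynomial.

*Proof.* Fix $x,z,z'\in X$. The function $q$ in (4) is a polynomial of degree at most $d-2$, and it is nonnegative on $[0,1]$. By (3) and Lemma 4.3,

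$$\frac{B_f(\theta)}{\theta^2}\le q(\theta)\le\sum_{j=1}^m\frac{B_\psi(t_j)}{t_j^2}\le L\sum_{j=1}^m\frac{B_\omega(t_j)}{t_j^2}=m^2L\int t^{-1}B_\omega(t)\,\rho_d(dt).$$

This is (9), so Corollary 4.2 applies. ∎

**Example 1 (Degrees two and four).** For $d=2$ we have $\rho_2=\delta_1$, and the theorem gives the classical constant $4LD_0/(T+1)^2$. For $d=4$ we have $\rho_4=\frac89\delta_{1/4}+\frac19\delta_1$. One extra copy of the kernel, placed a quarter of the way from $x$ to $z$, then gives the bound $36LD_0/(T+1)^2$. This covers every relatively smooth convex quartic objective. It also covers every convex objective that is smooth relative to a quartic kernel, even a nonseparable one with singular Hessians, such as $Z\mapsto\|Z^\top Z\|_F^2$ on matrices.

## 5 Energy-Based Safeguard Algorithm

The margin $\mathcal M_k$ does not involve $x^*$, so it can serve as an acceptance test. In this section $\mu=0$, and we use the single measure

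$$\rho_\star:=\frac12\sum_{j\ge0}\frac{\delta_{2^{-j}}}{(j+1)(j+2)}+\frac{dt}{2t\log^2(e/t)} .$$

Each of its two parts has mass $1/2$. As before, subproblems are solved exactly, and only queries to $f$ are counted.

### 5.1 Peak-to-Mean Curvature

Let $\psi$ be $C^2$ near $X$ and convex on $X$. We say that $\psi$ has *peak-to-mean ratio at most* $\kappa\ge1$ if, for all $a,b\in X$ and $v\in X-X$,

$$\max_{0\le t\le1}\nabla^2\psi([a,b]_t)[v,v]\le\kappa\int_0^1\nabla^2\psi([a,b]_t)[v,v]\,dt.\tag{11}$$

This is the reverse Hölder condition $RH_\infty$ [6], imposed along segments. Quadratic triangle scaling would require the minimum in place of the integral. Condition (11) is preserved, with the same $\kappa$, by nonnegative sums and by affine substitutions.

**Example 2.** The following bounds do not depend on the dimension or on the number of terms.

1. A polynomial of degree $d\ge3$ that is convex on $X$ has $\kappa\le4(d-2)^2$. Indeed, Markov's inequality bounds the slope of the integrand by $2(d-2)^2$ times its maximum. The region under its graph therefore contains a triangle of full height and base $1/(2(d-2)^2)$.
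2. For real $p\ge2$, the function $\sum_i|\langle a_i,x\rangle-b_i|^p$ has $\kappa\le2(p-1)$. It suffices to consider $|s|^{p-2}$ on an interval $[\alpha,\beta]$ with $\beta\ge|\alpha|$. The subinterval $[\max\{\alpha,0\},\beta]$ covers at least half of it. The mean on that subinterval is at least $\beta^{p-2}/(p-1)$.
3. A sum of exponential or logistic losses has $\kappa\le1+W$ if each affine argument varies by at most $W$ on $X$. These losses satisfy $|\varphi'''|\le\varphi''$. For each term, the mean in (11) is thus at least $\int_0^1e^{-Wt}dt\ge1/(1+W)$ times the maximum.

**Lemma 5.1.** If a separator satisfies (11), then (9) holds with $\rho_\star$ and $\Lambda=4L\kappa\log^2(2e\kappa)$.

*Proof.* Let $q$ be given by (4), and let $\bar q$ be its maximum on $[0,1]$. Applying (11) for each $s$ in (4) gives $\bar q\le\kappa\int_0^1q$. Hence $\int_{1/(2\kappa)}^1q\ge\bar q/(2\kappa)$. By (3),

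$$L\int t^{-1}B_\omega(t)\,\rho_\star(dt)\ge\int_{1/(2\kappa)}^1\frac{q(t)\,dt}{2\log^2(e/t)}\ge\frac{\bar q}{4\kappa\log^2(2e\kappa)}.$$

Since $B_f(\theta)\le\theta^2\bar q$, the claim follows. ∎

### 5.2 Acceptance Test and Global Bounds

> **Algorithm 2** Safeguarded moving-center algorithm (S-MC)
>
> **Input:** $x_0\in X$, $L$, and a number of trials $T\ge1$.
>
> 1. Take one iteration of Algorithm 1 with $\rho_\star$ and $A_1=1/(4L)$. Set $k=1$ and $r=0$.
> 2. Repeat $T-1$ times:
>    - Set $\theta=2^{-r-1}$, and compute a trial iteration with $A_{k+1}=A_k/(1-\theta)$.
>    - If $\mathcal M_k\ge0$, accept it and increase $k$ by one. Otherwise discard it and increase $r$ by one.
> 3. Return $\widehat x_T:=x_k$.

Each trial uses one gradient and at most two values of $f$.

**Theorem 5.2 (Global rates of S-MC).** Under Assumptions 1 and 2, the following hold for every $T\ge1$.

1. For an absolute constant $c$, we have $F(\widehat x_T)-F(x^*)\le cLD_0\log^2(2T)/T$.
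2. If some separator satisfies (11), then $F(\widehat x_T)-F(x^*)\le512\,\kappa\log^2(2e\kappa)\,LD_0/T^2$.

*Proof.* Since $\rho_\star(\{1\})=1/4$, relative smoothness gives $\mathcal M_0\ge0$. All accepted margins are therefore nonnegative. By (7), the gap is at most $D_0/A$, where $A$ is the current weight.

We claim that, at all times after the first trial, $\theta=2^{-r-1}$ satisfies

$$A\theta\ge\frac1{8L(r+2)^2},\qquad\text{and, in case 2,}\qquad A\theta^2\ge\frac1{8\Lambda}.\tag{12}$$

Here $\Lambda\ge4L$ is the constant of Lemma 5.1. Both bounds hold for $r=0$, and acceptances preserve them.

The $r$th rejected trial has parameter $2\theta=2^{-r}$ and weight at most $2A$. Its margin is negative, so $B_f(2\theta)>0$ and

$$2A\,B_f(2\theta)>\int t^{-1}B_\omega(t)\,\rho_\star(dt)\ge\frac{B_f(2\theta)}{4L\theta(r+2)^2}.$$

The last step keeps only the atom at $2\theta$. This gives the first bound in (12). In case 2, (9) bounds the same integral from below by $B_f(2\theta)/(4\Lambda\theta^2)$, which gives the second.

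At the end, $k+r=T$. Each acceptance in step 2 increases $A$ by at least $A\theta$, so (12) yields

$$A\ge\frac{\max\{k,2^{r+1}\}}{8L(r+2)^2}.$$

If $2^{r+1}\le T$, then $k\ge T/2$ and $r+2\le\log_2(2T)$. Otherwise, $2^{r+1}/(r+2)^2$ is at least an absolute constant times $T/\log^2(2T)$. This proves part 1.

Each acceptance in step 2 also increases $\sqrt A$ by at least $\theta\sqrt A/2$. In case 2, it follows that $\sqrt{8\Lambda A}\ge\max\{k/2,2^{r+1}\}\ge T/4$. Hence $A\ge T^2/(128\Lambda)$, which proves part 2. ∎

## 6 Rates with Ordinary Bregman Steps

For a general nonseparable kernel, step 3 with several atoms can cost more than an ordinary Bregman step. We now show that $\rho=\delta_1$ still improves on $1/T$ if the polynomial is convex on all of $\mathbb R^n$. The resulting exponent is the one known for uniformly convex prox-functions [15], although no norm is involved here.

In this section, $c$ denotes constants that depend only on $d\ge2$. We use repeatedly that all norms on the univariate polynomials of degree at most $d$ are equivalent.

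**Lemma 6.1.** Let $\psi\ge0$ be a convex polynomial on $\mathbb R^n$ of degree at most $d$. If $\psi\le R$ at $x$, $z$ and $z'$, then

$$B_\psi(\theta)\le c\,\theta^2D_\psi(z',z)^{2/d}R^{1-2/d},\qquad0\le\theta\le1 .$$

*Proof.* Put $\Delta=z'-z$ and $\delta=D_\psi(z',z)$. We have $0\le\psi\le R$ on the triangle with vertices $x,z,z'$. Hence $\delta\le c_0R$, where $c_0$ depends only on $d$. Set $\lambda:=(c_0R/\delta)^{1/d}\ge1$. If $\delta=0$, let $\lambda\ge1$ be arbitrary.

The polynomial $g(t):=D_\psi(z+t\Delta,z)$ takes values in $[0,\delta]$ on $[0,1]$. Thus $g(\pm\lambda)\le c\delta\lambda^d\le cR$, and

$$\psi(z+\lambda\Delta)+\psi(z-\lambda\Delta)=2\psi(z)+g(\lambda)+g(-\lambda)\le cR .$$

Both terms on the left are nonnegative, so each is at most $cR$.

Let $y$ lie in the triangle. Extrapolation from the segment between $z$ and $y$ gives $\psi(2y-z)\le cR$. The point $y+t\Delta$ is the midpoint of $2y-z$ and $z+2t\Delta$. By convexity, $0\le\psi(y+t\Delta)\le cR$ for $|t|\le\lambda/2$. It follows that $\nabla^2\psi(y)[\Delta,\Delta]\le cR/\lambda^2$. Substitute this into (4), and let $\lambda\to\infty$ if $\delta=0$. ∎

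**Theorem 6.2 (Ordinary steps).** For each $d\ge2$ there is a constant $c_d$ with the following property. Let Assumptions 1 and 2 hold. Suppose that some separator is a polynomial of degree at most $d$ that is convex on $\mathbb R^n$. Fix $T\ge1$, and run Algorithm 1 with $\mu=0$, $\rho=\delta_1$, and the weights (10) for $\Lambda=c_dL(2T)^{1-2/d}$. Then

$$F(x_T)-F(x^*)\le\frac{16\,c_dLD_0}{T^{1+2/d}} .$$

*Proof.* Here $\mathcal D_x=D_\omega$. Let $\psi$ be the separator, and let $E:=\max_{k\le T}E_k$, which is finite.

The divergences $D_\psi(z_k,x^*)$ and $D_\psi(x^*,z_k)$ are integrals of one nonnegative polynomial against the weights $1-t$ and $t$. Therefore

$$D_\psi(z_k,x^*)\le cD_\psi(x^*,z_k)\le cLD_\omega(x^*,z_k)\le cLE .$$

The middle inequality extends from $X$ to $x^*$ by continuity along the segment to $z_k$. Each $x_k$ is a convex combination of $z_0,\dots,z_k$, so $D_\psi(x_k,x^*)\le cLE$ as well.

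For $k<T$, put $\delta_k:=D_\omega(z_{k+1},z_k)$, and apply Lemma 6.1 to $D_\psi(\cdot,x^*)$. With (3) and the weighted arithmetic–geometric mean inequality, we obtain, for a suitable $c_d$,

$$\theta_k^{-2}D_f(x_{k+1},y_k)\le c_dL\,\delta_k^{2/d}E^{1-2/d}\le\Lambda\Bigl(\delta_k+\frac E{2T}\Bigr).$$

Since $A_{k+1}\theta_k^2=1/\Lambda$, this means that $\mathcal M_k\ge-E/(2T)$. Then (7) gives $E\le D_0+E/2$. The gap is thus at most $2D_0/A_T\le8\Lambda D_0/(T+1)^2$. ∎

**Remark 1 (Bregman and proximal oracles).** For $h=0$, this method uses only $\nabla f$, $\nabla\omega$, $\nabla\omega^*$ and linear operations, as in the model of [10].

It also applies to the proximal point oracle, without relative smoothness. Let $F$ be a convex polynomial on $\mathbb R^n$ of degree at most $d$, and let $\lambda>0$. Then $F$ is $\lambda^{-1}$-smooth relative to the kernel $\omega+\lambda F$. An ordinary step for this kernel is one Bregman proximal step for $F$ with stepsize $\lambda$. After $T$ such steps and $T$ gradients, the gap is

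$$\mathcal O_d\bigl((D_0/\lambda+D_F(x^*,x_0))\,T^{-1-2/d}\bigr).$$

## 7 A Matching Lower Bound

We adapt the resisting oracle of Aguirre and Ostrovskii [1], which builds on Guzmán and Nemirovski [12]. The hard objective will be smooth relative to a shifted entropy. We first majorize the curvature of that entropy by a polynomial with a small integral.

**Lemma 7.1.** For even $d\ge2$ and $\sigma>0$, there is a polynomial $P$ of degree at most $d-2$, bounded below on $\mathbb R$ by a positive constant, such that

$$P(t)\ge\frac1{t+\sigma}\quad(0\le t\le1),\qquad\int_0^1P\le\frac{224}{\sigma d^2}+56\log_2d .$$

*Proof.* For an integer $m\ge1$ and $0\le s\le\pi/2$, define

$$J_m(\sin^2s):=\Bigl(\frac{\sin ms}{m\sin s}\Bigr)^4 .$$

The ratio $\sin^2(ms)/\sin^2s$ is a polynomial of degree $m-1$ in $t=\sin^2s$. Hence $J_m$ is the square of a polynomial and has degree $2m-2$.

If $0\le t\le m^{-2}$, then $s\le\pi/(2m)$, and so $J_m(t)\ge(2/\pi)^4\ge1/7$. Also $J_m(t)\le\min\{1,m^{-4}t^{-2}\}$ on $[0,1]$, which gives $\int_0^1J_m\le2/m^2$.

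Let $r:=\lfloor\log_2(d/2)\rfloor$, and set

$$P:=7\sigma^{-1}J_{2^r}+7\sum_{j=0}^{r-1}4^{j+1}J_{2^j}.$$

Then $P\ge1/\sigma$ on $[0,4^{-r}]$, and $P(t)\ge4^{j+1}\ge1/t$ on $[4^{-j-1},4^{-j}]$ for $j<r$. The term with $J_1=1$ gives the positive lower bound on $\mathbb R$. Finally, $\int_0^1P\le14/(\sigma4^r)+56r$, and $4^r>d^2/16$. ∎

**Theorem 7.2 (Lower bound).** There is an absolute constant $c>0$ with the following property. For every even $d\ge2$ and every $T\ge1$, there exist a dimension $n$, a polytope $X\subset\mathbb R^n$ containing $x_0=0$, and a strongly convex polynomial kernel $\omega$ of degree at most $d$, for which the following holds.

Consider any deterministic method that queries $(f,\nabla f)$ at $T$ points of $X$ and returns $\widehat x\in X$. Then there is an $f$ that satisfies Assumption 2, with $L=1$, $\mu=0$ and $h$ the indicator of $X$, and that has a minimizer $x^*\ne x_0$ with

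$$f(\widehat x)-f(x^*)\ge c\,\min\Bigl\{\frac{d^2}{T^2},\ \frac1{T\log d}\Bigr\}\,D_\omega(x^*,x_0).$$

*Proof.* Put $N=T+1$, $\sigma=1/(10N)$ and $n=10N^2+T$. Let

$$X=\Bigl\{x\in[0,1]^n:\sum_ix_i\le N\Bigr\},\qquad\omega(x)=\sum_i\phi(x_i),$$

where $\phi''=4P$ and $\phi(0)=\phi'(0)=0$, with $P$ from Lemma 7.1. For distinct indices $i_1,\dots,i_N$, define

$$\ell(x,w):=-\sum_{j=1}^N\Bigl[w_j(x_{i_j}+3j\sigma)+\tfrac12w_j^2(x_{i_j}+\sigma)\Bigr],\qquad f(x):=\max_{w\ge0,\ \sum_jw_j=1}\ell(x,w).$$

*Relative smoothness.* The function $f$ is a maximum of affine functions, so it is convex. The maximizer $w$ is unique when all $x_i>-\sigma$. On that open set, $f$ is differentiable, and its tangent at $x$ is $\ell(\cdot,w)$.

Let $x,x'\in X$ have maximizers $w,w'$. Strong concavity of $\ell(x,\cdot)$ gives

$$\ell(x,w')-\ell(x,w)\le-\tfrac12\sum_j(x_{i_j}+\sigma)(w_j'-w_j)^2 .$$

The map $s\mapsto s+s^2/2$ is $2$-Lipschitz on $[0,1]$. Therefore

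$$\begin{aligned}
D_f(x',x)&=\ell(x',w')-\ell(x',w)\\
&\le\sum_j\Bigl[2|w_j'-w_j|\,|x'_{i_j}-x_{i_j}|-\tfrac12(x_{i_j}+\sigma)(w_j'-w_j)^2\Bigr]\\
&\le\sum_i\frac{2(x_i'-x_i)^2}{x_i+\sigma}\le\tfrac12\nabla^2\omega(x)[x'-x,x'-x].
\end{aligned}$$

Add the same inequality with $x$ and $x'$ exchanged. Then sum over a uniform partition of the segment between any $a,b\in X$, divide by the mesh, and let the mesh tend to zero. This gives

$$\langle\nabla f(b)-\nabla f(a),b-a\rangle\le\langle\nabla\omega(b)-\nabla\omega(a),b-a\rangle .$$

Thus $\omega-f$ is convex on $X$.

*Locality.* Let $x\in X$ satisfy $x_{i_t}\le\sigma$. The optimality conditions for $w$ provide a number $\nu$ with

$$\nu\le x_{i_j}+3j\sigma+w_j(x_{i_j}+\sigma)\qquad\text{for all }j,$$

and equality holds whenever $w_j>0$. Taking $j=t$ gives $\nu\le3(t+1)\sigma$. On the other hand, $w_j>0$ requires $\nu>3j\sigma$. Hence $w_j=0$ for $j>t$, and $f(x)$ and $\nabla f(x)$ depend only on $i_1,\dots,i_t$.

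*Choice of indices.* Treat the output $\widehat x$ as query number $N$. At query $t$, at least $10N^2$ indices are unused, and the corresponding coordinates sum to at most $N$. One of these coordinates is therefore at most $\sigma$. Choose its index as $i_t$. By locality, later choices do not change the answer to query $t$.

*The gap.* Taking $w_N=1$ gives $f(\widehat x)\ge-(3N+2)\sigma\ge-1/2$. Let $x^*\in X$ be the indicator vector of $\{i_1,\dots,i_N\}$. It minimizes $f$ on $X$, because $f$ depends only on these coordinates and is nonincreasing in each. Moreover, $f(x^*)\le-1$. The gap is thus at least $1/2$, while

$$D_\omega(x^*,x_0)=N\phi(1)\le4N\int_0^1P\le\frac{8960N^2}{d^2}+224N\log_2d .$$

Since $N\le2T$, the claim follows. ∎

For $T\ge d^2\log d$, Theorems 4.4 and 7.2 show that the worst-case gap over problems with a polynomial separator of degree at most $d$ is $\Theta(d^2LD_0/T^2)$ in this oracle model.

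## 8 Conclusion

Moving the center of the kernel with the main iterate produces a drift whose sign is favorable for every kernel under Assumption 1. As a result, triangle scaling is needed only on average along segments. One polynomial between the objective and the kernel then suffices for an unconditional $\mathcal O(T^{-2})$ rate, and the quadratic dependence on its degree is necessary in the worst case.

Two questions remain open. First, the optimal rate uses subproblems with several copies of the kernel, and we do not know whether ordinary Bregman steps can improve on the exponent $1+2/d$ for $d>2$. Second, the lower bound uses a polynomial kernel and a nonpolynomial objective. It does not determine the best dependence on $d$ when the objective itself is a polynomial.

## References

[1] Aguirre, J.M., Ostrovskii, D.M.: Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476 (2026)

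[2] Auslender, A., Teboulle, M.: Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. **16**(3), 697–725 (2006)

[3] Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**(2), 330–348 (2017)

[4] Bauschke, H.H., Borwein, J.M., Combettes, P.L.: Bregman monotone optimization algorithms. SIAM J. Control Optim. **42**(2), 596–636 (2003)

[5] Chen, K.: Dual-inertial Bregman methods with energy-based safeguarding. arXiv preprint (October 2026)

[6] Cruz-Uribe, D., Neugebauer, C.J.: The structure of the reverse Hölder classes. Trans. Amer. Math. Soc. **347**(8), 2941–2960 (1995)

[7] Doikov, N., Nesterov, Y.: Contracting proximal methods for smooth convex optimization. SIAM J. Optim. **30**(4), 3146–3169 (2020)

[8] Dragomir, R.-A., d'Aspremont, A., Bolte, J.: Quartic first-order methods for low-rank minimization. J. Optim. Theory Appl. **189**, 341–363 (2021)

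[9] Dragomir, R.-A., Nesterov, Y.: Convex quartic problems: homogenized gradient method and preconditioning. arXiv:2306.17683 (2023)

[10] Dragomir, R.-A., Taylor, A.B., d'Aspremont, A., Bolte, J.: Optimal complexity and certification of Bregman first-order methods. Math. Program. **194**(1), 41–83 (2022)

[11] Gutman, D.H., Peña, J.F.: A unified framework for Bregman proximal methods: subgradient, gradient, and accelerated gradient schemes. arXiv:1812.10198 (2018)

[12] Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**(1), 1–14 (2015)

[13] Hanzely, F., Richtárik, P., Xiao, L.: Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. Comput. Optim. Appl. **79**(2), 405–440 (2021)

[14] Lu, H., Freund, R.M., Nesterov, Y.: Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. **28**(1), 333–354 (2018)

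[15] Nemirovski, A., Nesterov, Y.: Optimal methods of smooth convex minimization. U.S.S.R. Comput. Math. Math. Phys. **25**(2), 21–30 (1985)

[16] Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**(1), 127–152 (2005)

[17] Scieur, D.: ABrA-GD: adaptive Bregman accelerated gradient descent for relatively smooth and (strongly-)convex optimization. arXiv:2609.38741 (2026)

[18] Tseng, P.: On accelerated proximal gradient methods for convex-concave optimization. Manuscript (2008)

[19] Yamashita, Y., Takahashi, S., Takeda, A.: Accelerated Bregman proximal gradient methods from dual geometric perspectives. arXiv:2609.34773 (2026)
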